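# Softmax Policy Gradient for Cumulative Prospect Theory Converges Almost Surely to Local Maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limits of the stochastic policy gradient algorithm of Lepel and Barakat for Cumulative Prospect Theory (CPT), under the tabular softmax parametrization. For every finite MDP with finite horizon, all smooth probability weights with positive derivative, and almost every utility, the return distribution converges almost surely. Its limit is a strict local maximum of the CPT value among the return distributions of all history-dependent policies. From a random initialization with full support, every local maximum is reached with positive probability. We need no concavity, regularization, injected noise, exploring starts or boundedness of the iterates. The main tool is a saddle-avoidance theorem for stochastic gradient iterates that may diverge. We deduce that convergence is global on all MDPs exactly when the gain weight is concave and the loss weight is convex. We also treat endpoint-singular weights and nonconcave utilities of the occupancy measure.

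## 1 Introduction

Cumulative Prospect Theory (Tversky and Kahneman, 1992) evaluates a random outcome by comparing it with a reference point and distorting its tail probabilities. The distortions measured in people have an inverse-S shape. The resulting objective is neither concave nor convex in the law of the outcome.

Prashanth et al. (2016) brought this objective into reinforcement learning (RL). Lepel and Barakat (2026) derived its policy gradient and a REINFORCE-type algorithm, CPT-PG. They prove convergence to stationary points provided that the parameters stay bounded. They ask whether one can obtain second-order guarantees, gradient domination and global optimality, and whether singular weights can be handled.

For softmax policies, stationarity says little about the quality of a policy. The gradient and the Hessian both tend to zero near every deterministic policy, including the worst one. Moreover, the parameters must diverge as soon as one action is to be abandoned. We therefore study the policies that the algorithm actually learns.

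**Contributions.** We work with tabular softmax policies on the reward-augmented state space.

**(i) The limits of CPT-PG.** For almost every utility, the return law converges almost surely to a strict local maximum over all achievable laws. Under a random initialization with full support, the possible limits are exactly the local maxima (Theorem 3).

**(ii) Saddle avoidance without bounded iterates.** Stochastic gradient ascent cannot settle in a region of strict saddles with a uniform spectral gap. This holds even if the region is unbounded and the noise is degenerate in the other directions (Theorem 5).

**(iii) Global optimality.** Gradient domination and global convergence hold on all MDPs if and only if the gain weight is concave and the loss weight is convex. Every other pair of smooth weights admits instances with exponentially many possible limits (Theorem 6).

**(iv) Singular weights and other objectives.** A fixed-batch variant handles all continuous, strictly increasing weights through an explicit smoothing (Theorem 7). Without smoothing, the exact gradient flow can be attracted to a point that is not a local maximum (Proposition 8). Our main result also holds for nonconcave general utilities (Theorem 9).

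**Closest related work.** Pachal et al. (2025) reach approximate second-order stationary parameters for distortion riskmetrics with a Newton method. That criterion concerns the parameter space, so it is met near every deterministic softmax policy. Known global results for softmax REINFORCE concern expected return (Mei et al., 2024; Robertson et al., 2025), which is linear in the return law. To our knowledge, Theorem 3 is the first almost sure local optimality result for unregularized softmax REINFORCE with a nonconcave objective of the return law. Section 5 gives further comparisons.

## 2 From Stationarity to Local Optimality in CPT-RL

### 2.1 MDPs, CPT and Notation

**Markov decision process.** We consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, deterministic rewards $r(s,a)$, initial law $\rho$ and horizon $H$. A trajectory $\tau$ is *feasible* if some policy gives it positive probability. Its return is $R(\tau)=\sum_{t<H}r(s_t,a_t)$.

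**Policies.** A *node* $x=(t,s,z)$ records the time $t<H$, the state and the reward accumulated so far. Let $\mathcal X$ be the finite set of nodes on feasible trajectories. Let $\Pi$ be the compact set of randomized policies $\pi(a|x)$. Every history-dependent randomized policy has the same return law as some $\pi\in\Pi$ (Lepel and Barakat, 2026, Section 2.3).

Write $d^\pi(x)$ for the probability of visiting $x$, and $\lambda^\pi(x,a)=d^\pi(x)\pi(a|x)$. The softmax policy with parameter $\theta\in\mathbb R^d$, where $d=|\mathcal X||\mathcal A|$, is $\pi_\theta(a|x)\propto e^{\theta(x,a)}$.

**CPT value.** Fix a reference point $x_{\rm ref}$ and strictly increasing utilities $U^\pm:\mathbb R_+\to\mathbb R_+$ vanishing at $0$. Put $u^\pm(y)=U^\pm((\pm(y-x_{\rm ref}))_+)$. Given continuous increasing weights $w_\pm$ with $w_\pm(0)=0$ and $w_\pm(1)=1$, the CPT value of the return is
$$
\int_0^\infty w_+\big(\mathbb P(u^+(R)>y)\big)\,dy-\int_0^\infty w_-\big(\mathbb P(u^-(R)>y)\big)\,dy .
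$$

**Tail coordinates.** For a sign $\sigma$, let $y_1^\sigma<y_2^\sigma<\cdots$ be the positive values of $u^\sigma(R(\tau))$ on feasible trajectories, and let $y_0^\sigma=0$. For each of the $K$ indices $i=(\sigma,j)$ with $j\ge1$, set
$$
\sigma_i=\sigma,\qquad \psi_i(\tau)=\mathbf 1\{u^\sigma(R(\tau))\ge y_j^\sigma\},\qquad \Delta_i=y_j^\sigma-y_{j-1}^\sigma .
$$
The tail vector $p(\pi)=\mathbb E^\pi\psi(\tau)$ is an affine, one-to-one encoding of the return law. The CPT value of $\pi$ is $F(p(\pi))$, where
$$
F(p)=\sum_i\sigma_i\Delta_i\,w_{\sigma_i}(p_i). \tag{1}
$$

The functions $\psi_i$ do not depend on $U^\pm$, so the utilities enter only through $\Delta\in(0,\infty)^K$. By *almost every utility* we mean Lebesgue-almost every $\Delta$. Any given utility falls in such a set with probability one after an arbitrarily small perturbation of $\Delta$ that has a density.

### 2.2 Problem Formulation

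The occupancy measures $\lambda^\pi$ form a polytope, and $p(\pi)$ is linear in $\lambda^\pi$. Hence the set $\mathcal L=p(\Pi)$ of achievable laws is a polytope. We write $J(\theta)=F(p(\pi_\theta))$ and $J^*=\max_{\mathcal L}F$.

A *local maximum* always means a local maximum of $F$ on $\mathcal L$. At a strict local maximum, every policy whose return law is different but sufficiently close in total variation has a smaller CPT value. The competing policy may be history-dependent, and may act very differently at nodes that it rarely visits.

**Challenges.** There are three obstacles. First, the softmax gradient vanishes at boundary points where an unused action would improve the objective. Second, finding such an action may require learning at nodes whose probability tends to zero. Third, a saddle of $F$ corresponds to a whole set of policies, typically on the boundary of $\Pi$. The parameters diverge as they approach this set, and the sampling noise degenerates.

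## 3 Softmax Policy Gradient for CPT-value maximization

The score of a trajectory is the vector
$$
S_\pi(\tau)(x,a)=\sum_{t<H}\mathbf 1\{x_t=x\}\big(\mathbf 1\{a_t=a\}-\pi(a|x)\big).
$$
Write $\pi_k=\pi_{\theta_k}$ and $p_k=p(\pi_k)$.

**Algorithm 1 (CPT-PG).** Fix $m\ge1$. At iteration $k$:

1. Draw $n_k$ trajectories from $\pi_k$. Let $\hat p_k$ be their average of $\psi$, and set $\hat c_k=\nabla F(\hat p_k)$.
2. Independently draw $\tau^1,\dots,\tau^m$ from $\pi_k$, and set
$$
G_k=\frac1m\sum_{\ell=1}^m\langle\hat c_k,\psi(\tau^\ell)\rangle S_{\pi_k}(\tau^\ell),\qquad \theta_{k+1}=\theta_k+\alpha_kG_k. \tag{2}
$$

This is the algorithm of Lepel and Barakat in tail coordinates. Indeed, the empirical survival function of $u^\sigma(R)$ equals $\hat p_{k,(\sigma,j)}$ on $[y_{j-1}^\sigma,y_j^\sigma)$. Their order-statistic weight is therefore $\langle\hat c_k,\psi(\tau)\rangle$.

**Assumption 1 (Weights).** The functions $w_\pm$ are $C^3$ on $[0,1]$, with $w_\pm'>0$.

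This allows inverse-S weights, including the endpoint-regularized Tversky–Kahneman and Prelec (1998) weights with their usual parameters.

**Assumption 2 (Step sizes).** The deterministic steps $\alpha_k>0$ satisfy $\sum_k\alpha_k^2<\infty$ and $0\le\alpha_{k+1}^{-1}-\alpha_k^{-1}\le C_\alpha$ for some $C_\alpha$.

This implies $\sum_k\alpha_k=\infty$. It covers $\alpha_k=\alpha_0(k+1)^{-\beta}$ for all $\alpha_0>0$ and $\beta\in(1/2,1]$.

## 4 Convergence and Optimality

### 4.1 The Limits of CPT-PG

**Theorem 3 (Convergence to local maxima).** Fix an MDP, a reference point and weights satisfying Assumption 1. For almost every utility, $F$ has finitely many local maxima on $\mathcal L$, all strict, and the following holds whenever Assumption 2 is satisfied and $n_k\to\infty$.

- **(a)** From any initialization, $p_k$ converges almost surely to a local maximum.
- **(b)** If the law of $\theta_0$ has full support in $\mathbb R^d$, every local maximum is the limit with positive probability.

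Three points are worth noting.

- The exceptional set of utilities does not depend on the initialization, the steps or the batch sizes.
- One may take $m=1$, and $n_k$ may grow arbitrarily slowly.
- By (b), a Gaussian initialization leads to the global optimum with some probability $q>0$, also for inverse-S weights. The best of $N$ independent runs thus converges to $J^*$ with probability $1-(1-q)^N$.

The proof is in Appendix B.3. Sard's theorem and the ODE method give convergence of $p_k$. The next two results exclude the unwanted limits.

**Proposition 4 (No spurious boundary limits).** Let Assumptions 1 and 2 hold and let $n_k\to\infty$. For every utility, almost surely, if $p_k$ converges to a point $\bar p$, then
$$
\langle\nabla F(\bar p),q-\bar p\rangle\le0\qquad\text{for all }q\in\mathcal L. \tag{3}
$$

A point satisfying (3) can still be a saddle. The result that excludes saddles is not specific to RL.

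**Theorem 5 (Saddle avoidance without bounded iterates).** Let $J:\mathbb R^d\to\mathbb R$ be $C^3$ with bounded second and third derivatives. Let $\theta_{k+1}=\theta_k+\alpha_kG_k$ be a time-inhomogeneous Markov chain with uniformly bounded $G_k$ and steps satisfying Assumption 2. Suppose that
$$
\mathbb E[G_k\mid\theta_k=\theta]=\nabla J(\theta)+b_k(\theta),
$$
where the $C^1$ maps $b_k$ and their Jacobians tend to zero uniformly. Let $\mathcal R\subseteq\mathbb R^d$ be a Borel set, possibly unbounded. Suppose that there are $\kappa,\varsigma>0$ and $k_0$ such that, for all $\theta\in\mathcal R$ and $k\ge k_0$:

- **(i)** $\nabla^2J(\theta)$ has an eigenvalue at least $2\kappa$, and none in $(\kappa/2,2\kappa)$;
- **(ii)** $\operatorname{Var}(\langle v,G_k\rangle\mid\theta_k=\theta)\ge\varsigma$ for every unit vector $v$ with $\langle v,\nabla^2J(\theta)v\rangle\ge\kappa$.

Then
$$
\mathbb P\big(\theta_k\in\mathcal R\text{ for all large }k,\ \text{and }\nabla J(\theta_k)\to0\big)=0 .
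$$

The proof compares two independent runs from the same point, so that their common drift to infinity cancels. It follows the quantity
$$
\Psi(\theta,\theta')=\langle\nabla J(\theta)-\nabla J(\theta'),\theta-\theta'\rangle-\kappa\|\theta-\theta'\|^2. \tag{4}
$$
With probability bounded below, the noise lifts $\Psi$ above a large multiple of the step size, and $\Psi$ then keeps growing. This cannot go on while both gradients remain small.

### 4.2 Global Optimality

We can now say exactly when CPT objectives are gradient dominated.

**Theorem 6 (Dichotomy).** Let Assumptions 1 and 2 hold and let $n_k\to\infty$. The following are equivalent.

- **(a)** $w_+$ is concave and $w_-$ is convex.
- **(b)** For every MDP and reference point, and almost every utility, $J(\theta_k)\to J^*$ almost surely from every initialization.
- **(c)** For every MDP, reference point and utility, every optimal $\pi^*\in\Pi$ and every $\theta$,
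$$
J^*-J(\theta)\le\|\lambda^{\pi^*}/\lambda^{\pi_\theta}\|_\infty\,\|\nabla J(\theta)\|_1 .
$$

If (a) fails, then for every $N$ there is an MDP with horizon $2$, two actions and $3N+1$ states with the following property. For a nonempty open set of utilities, $F$ has $2^N$ strict local maxima, exactly one of which is global, and $J$ has a suboptimal stationary point.

Thus the word "local" cannot be removed from Theorem 3 for any inverse-S weight.

### 4.3 Singular Weights and Other Objectives

The unregularized Tversky–Kahneman and Prelec weights have infinite slope at the endpoints, so Algorithm 1 can be undefined for them. We fix $n_k=n$ and use difference quotients instead:
$$
\hat c_{k,i}=\sigma_i\Delta_i(n+1)\left[w_{\sigma_i}\!\Big(\frac{n\hat p_{k,i}+1}{n+1}\Big)-w_{\sigma_i}\!\Big(\frac{n\hat p_{k,i}}{n+1}\Big)\right]. \tag{5}
$$
Let $F_n(p)$ be the expected CPT value of the empirical law of $n+1$ independent returns with tail vector $p$.

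**Theorem 7 (Fixed batches).** Let $w_\pm$ be continuous and strictly increasing, and let $\varpi$ be the larger of their moduli of continuity. For the algorithm using (5) with fixed $n\ge1$, under Assumption 2, all conclusions of Theorem 3 hold with $F_n$ in place of $F$. Moreover,
$$
\sup_{\mathcal L}|F_n-F|\le\tfrac32\,\|\Delta\|_1\,\varpi\big((n+1)^{-1/2}\big).
$$

The singularities do change the dynamics, as the following example for the exact gradient flow shows.

**Proposition 8 (A spurious attractor).** Let $w_+(p)=w_-(p)=p^\eta/(p^\eta+(1-p)^\eta)^{1/\eta}$ with $1/2\le\eta<1$. There is an MDP with horizon $2$ and three actions with the following property. For every utility in a nonempty open set, and for a nonempty open set of initial points, the return law under $\dot\theta=\nabla J(\theta)$ converges to a point that is not a local maximum.

Finally, consider RL with general utilities. Take the nodes to be the reachable pairs $(t,s)$. Let $\psi(\tau)$ be the indicator vector of the node-action pairs visited by $\tau$, so that $p(\pi)=\lambda^\pi$.

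**Theorem 9 (Nonconcave general utilities).** Let $F_0\in C^3(\mathbb R^d)$. For almost every $c\in\mathbb R^d$, all conclusions of Theorem 3 hold for Algorithm 1 applied to $F=F_0+\langle c,\cdot\rangle$. In particular, the occupancy measure converges almost surely to a strict local maximum over the occupancy polytope.

## 5 Related Work

For CPT and distortion objectives, Prashanth et al. (2016), Vijayan and Prashanth (2021), Pachal et al. (2025) and Lepel and Barakat (2026) obtain first- or second-order stationarity in parameter space. Brihaye et al. (2025) approximate the global CPT value of a known MDP with a weighted reachability objective in exponential time.

For expected return, Agarwal et al. (2021) prove global convergence of exact softmax gradients with exploring starts, and Li et al. (2021) show that it can take exponentially long. For concave utilities, Zhang et al. (2020) use hidden concavity and Barakat et al. (2025) prove gradient domination. Our implication (a)⇒(c) in Theorem 6 adapts the latter argument.

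Several ideas in our proofs have precedents. That softmax REINFORCE keeps exploring by itself is an insight of Mei et al. (2024) and Robertson et al. (2025). The potential $e^{-\theta}$ used for Proposition 4 appears, for exact gradients in a bandit, in Bengio et al. (2026). Genericity of second-order conditions goes back to Spingarn and Rockafellar (1979). Ding and Toh (2025) use random perturbations to exclude spurious first-order limits of interior mirror descent. Bernstein polynomials arise from batch-dependent REINFORCE weights in Davis and Recht (2025).

Classical avoidance theorems concern unstable equilibria or compact unstable sets (Pemantle, 1990; Benaïm, 1999; Mertikopoulos et al., 2020). Theorem 5 allows divergent iterates and constructs no invariant manifold. Comparing two runs is inspired by Jin et al. (2017), who couple two perturbed starting points over a finite time interval. We use independent runs and the potential (4) over infinite time.

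## 6 Conclusion

For almost every utility, the possible limits of softmax CPT-PG are the local maxima of the CPT value over all achievable return laws. The shape of the weights decides whether these limits are globally optimal on every MDP.

Our results are asymptotic and tabular. We give no convergence rate and no quantitative bound on the success probability of a restart. For the exceptional null set of utilities, our convergence analysis gives only Proposition 4. The stochastic algorithm with singular weights and growing batches also remains open.

## Appendix A: A Common Setting for the Proofs

### A.1 Derivatives and Bias

We treat Theorems 3, 7 and 9 together. Let the features be additive, $\psi(\tau)=\sum_t\psi(x_t,a_t)\in\mathbb R^K$, and let $F\in C^3(\mathbb R^K)$. CPT features have this form because the last node and action determine the return. We extend $w_\pm$ to $C^3$ functions on $\mathbb R$ with positive derivative.

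We write $\mathbb E_k$ for conditional expectation given the past before the samples of iteration $k$. The letter $C$ denotes finite constants that may change from line to line.

For $\pi\in\Pi$ and $v\in\mathbb R^d$, define the tilted policy $\pi^v(a|x)\propto\pi(a|x)e^{v(x,a)}$. Let $M(\pi)$ be the Jacobian of $v\mapsto p(\pi^v)$ at $v=0$. Let $g(\pi)$ and $W(\pi)$ be the gradient and Hessian of $v\mapsto F(p(\pi^v))$ there. Since $\pi_\theta^v=\pi_{\theta+v}$,
$$
g(\pi_\theta)=\nabla J(\theta),\qquad W(\pi_\theta)=\nabla^2J(\theta).
$$
The map $(\pi,v)\mapsto p(\pi^v)$ is smooth near the compact set $\Pi\times\{0\}$. Hence $M$, $g$ and $W$ are Lipschitz on $\Pi$. Also, $\theta\mapsto p(\pi_\theta)$ and $J$ have bounded derivatives up to order three.

For $c\in\mathbb R^K$, let $Q_c^\pi$, $V_c^\pi$ and $A_c^\pi=Q_c^\pi-V_c^\pi$ be the action value, value and advantage for the reward $\langle c,\psi(x,a)\rangle$. The usual policy gradient identities extend by continuity to all of $\Pi$:
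$$
M(\pi)=\mathbb E^\pi[\psi S_\pi^\top],\qquad (M(\pi)^\top c)(x,a)=\lambda^\pi(x,a)A_c^\pi(x,a),\qquad g(\pi)=M(\pi)^\top\nabla F(p(\pi)). \tag{6}
$$
The performance difference identity (Kakade and Langford, 2002) reads
$$
\langle c,p(\pi')-p(\pi)\rangle=\sum_{x,a}\lambda^{\pi'}(x,a)A_c^\pi(x,a). \tag{7}
$$

In (2), we allow $\hat c_k$ to be any function of the first batch that is bounded uniformly in $k$. Put $c_k(\theta)=\mathbb E[\hat c_k\mid\theta_k=\theta]$. We require:

**(B)** The map $e_k(\theta)=c_k(\theta)-\nabla F(p(\pi_\theta))$ and its Jacobian tend to zero uniformly in $\theta$.

By independence of the two batches, the conditional mean of $G_k$ is $M^\top c_k=\nabla J+b_k$, where $b_k=M^\top e_k$. Under (B), $b_k$ and its Jacobian tend to zero uniformly.

**Lemma 10.** Condition (B) holds for $\hat c_k=\nabla F(\hat p_k)$ when $n_k\to\infty$.

*Proof.* Write $n=n_k$ and $p=p(\pi_\theta)$. Since $\mathbb E\|\hat p-p\|=O(n^{-1/2})$, we have $e_k=O(n^{-1/2})$.

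Let $\tau$ be the first trajectory of the batch. Obtain $\hat p'$ from $\hat p$ by replacing $\tau$ with an independent copy $\tau'$. The score has mean zero, so the likelihood-ratio formula and symmetry give
$$
Dc_k(\theta)=n\,\mathbb E\big[(\nabla F(\hat p)-\nabla F(\hat p'))S_{\pi_\theta}(\tau)^\top\big].
$$
By Taylor's formula,
$$
n(\nabla F(\hat p)-\nabla F(\hat p'))=\nabla^2F(p)(\psi(\tau)-\psi(\tau'))+O(\|\hat p-p\|+1/n).
$$
Thus $Dc_k=\nabla^2F(p)M+O(n^{-1/2})$ by (6). The first term is the Jacobian of $\nabla F(p(\pi_\theta))$. All bounds are uniform in $\theta$. ∎

### A.2 Regular Objectives

Let $\operatorname{supp}\pi=\{(x,a):\lambda^\pi(x,a)>0\}$. Let $E(\pi)$ be the affine hull of
$$
\{p(\pi'):\operatorname{supp}\pi'\subseteq\operatorname{supp}\pi\}.
$$
These affine spaces form a finite family $\mathcal E$. We write $\vec E$ for the direction space of $E$.

**Lemma 11.** The range of $M(\pi)$ is $\vec E(\pi)$. In particular, $g(\pi)=0$ if and only if $\nabla F(p(\pi))\perp\vec E(\pi)$.

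*Proof.* Tilting preserves the support, so the range is contained in $\vec E(\pi)$. If $M(\pi)^\top c=0$, then $A_c^\pi$ vanishes on $\operatorname{supp}\pi$ by (6). Hence $c\perp\vec E(\pi)$ by (7), which gives the reverse inclusion. ∎

Call $(E,p)$ a *critical pair* if $E\in\mathcal E$, $p\in E\cap\mathcal L$ and $\nabla F(p)\perp\vec E$. Call $F$ *regular* if every critical pair satisfies:

- **(R1)** the quadratic form $\nabla^2F(p)$ is nondegenerate on $\vec E$;
- **(R2)** $p$ lies in no $E'\in\mathcal E$ with $E'\subsetneq E$;
- **(R3)** $\langle\nabla F(p),\psi(\tau)\rangle\ne0$ for every feasible $\tau$ with $\psi(\tau)\ne0$.

Let $\mathcal Z$ be the set of points occurring in critical pairs. If $F$ is regular, then $\mathcal Z$ is finite. Indeed, for each $E$ these points form a compact set, and they are isolated by (R1).

**Lemma 12.** Under Assumption 1, the function (1) is regular for almost every $\Delta$.

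*Proof.* The nonzero coordinates of $\psi(\tau)$ all have the same sign label $\sigma_i$, and $\partial_iF$ has sign $\sigma_i$. So (R3) always holds.

Define $\Gamma(p,h)_i=h_i/(\sigma_iw'_{\sigma_i}(p_i))$. Then $\nabla F(p)=h$ if and only if $\Delta=\Gamma(p,h)$. Fix $E\in\mathcal E$ and restrict $\Gamma$ to the $K$-dimensional space $E\times\vec E^\perp$.

Suppose that (R1) fails at $(E,p)$. Then some nonzero $v\in\vec E$ has $\nabla^2F(p)v\in\vec E^\perp$. Differentiating the identity $\Gamma(q,\nabla F(q))=\Delta$ in the direction $v$ shows that $(v,\nabla^2F(p)v)$ is in the kernel of $D\Gamma$. Hence $\Delta$ is a critical value of the restriction. By Sard's theorem, such values form a null set.

If (R2) fails, then $\Delta\in\Gamma(E'\times\vec E^\perp)$. This is a $C^1$ image of a space of dimension less than $K$, so it is null. There are finitely many choices of $E$ and $E'$. ∎

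## Appendix B: Proofs for Section 4

### B.1 Proof of Proposition 4: No spurious boundary limits

We use only (B) and Assumption 2, and we condition on $\theta_0$. Let $d_k,\lambda_k$ be the occupancies of $\pi_k$. Let $Q_k,V_k,A_k$ be its value functions for the vector $c_k(\theta_k)$. They are uniformly bounded.

**Step 1: a clock for each node.** Fix $x$. From (2) and (6),
$$
\mathbb E_kG_k(x,a)=\lambda_k(x,a)A_k(x,a),\qquad |G_k(x,a)|\le C,\qquad \mathbb E_k|G_k(x,a)|\le C\lambda_k(x,a). \tag{8}
$$
The last bound uses $\mathbb E^\pi|S_\pi(\tau)(x,a)|\le2\lambda^\pi(x,a)$. Also $\sum_aG_k(x,a)=0$, so $\sum_a\theta_k(x,a)$ is constant in $k$. Define
$$
Y_k(a)=e^{-\theta_k(x,a)},\qquad \delta_k=\frac{\alpha_kd_k(x)}{\sum_be^{\theta_k(x,b)}},\qquad T_k=1+\sum_{j<k}\delta_j .
$$
Note that $\delta_k=\alpha_k\lambda_k(x,a)Y_k(a)$ for every $a$. Expanding the exponential and using (8) gives
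$$
Y_{k+1}(a)=Y_k(a)-\delta_k\big(A_k(x,a)+O(\alpha_k)\big)+N_k, \tag{9}
$$
where $\mathbb E_kN_k=0$ and $|N_k|\le C\alpha_kY_k(a)$.

We claim that $\bar Y_k=Y_k(a)/T_k$ is almost surely bounded. The quantity $T_{k+1}$ is known before the samples of iteration $k$. So by (9), $\mathbb E_k\bar Y_{k+1}$ is a convex combination of $\bar Y_k$ and a number bounded by a constant $C_0$. The conditional variance of $\bar Y_{k+1}$ is at most $C\alpha_k^2\bar Y_k^2$.

The function $h(y)=(y-C_0)_+^2$ is nondecreasing and has a $2$-Lipschitz derivative. Therefore
$$
\mathbb E_k[1+h(\bar Y_{k+1})]\le(1+C\alpha_k^2)(1+h(\bar Y_k)).
$$
Dividing by the convergent product $\prod_{j\le k}(1+C\alpha_j^2)$ yields a nonnegative supermartingale. This proves the claim.

The martingale $\sum_kN_k/T_{k+1}$ thus has almost surely summable conditional variances, and so it converges. By Kronecker's lemma and (9), on the event $T_k\to\infty$,
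$$
Y_k(a)=-\sum_{j<k}\delta_jA_j(x,a)+o(T_k). \tag{10}
$$

**Step 2: every clock diverges.** Consider the event $\sum_k\alpha_kd_k(x)=\infty$. Suppose that $T_k$ is bounded. Then all $Y_k(a)$ are bounded, so the logits at $x$ are bounded below. Their sum is constant, so they are also bounded above. The definition of $\delta_k$ now gives $T_k\to\infty$, a contradiction. Hence $T_k\to\infty$.

On the same event, $\sum_k\alpha_k\lambda_k(x,a)=\infty$ for every $a$. Otherwise (8) would give $\sum_k\alpha_k|G_k(x,a)|<\infty$ almost surely. Then $Y_k(a)$ would be bounded, and $\sum_k\delta_k=\sum_k\alpha_k\lambda_k(x,a)Y_k(a)$ would be finite.

At time $0$, $d_k(x)$ is a positive constant. Every later node $x'$ satisfies $d_k(x')\ge\epsilon\lambda_k(x,a)$ for some $\epsilon>0$ and some pair $(x,a)$ at the previous time. By forward induction, almost surely (10) holds at every node.

**Step 3: backward induction.** Suppose that $p_k\to\bar p$. Then $c_k(\theta_k)\to\bar c:=\nabla F(\bar p)$. Let $Q^*,V^*$ be the optimal value functions for $\bar c$. Fix $x$ and assume that $V_k\to V^*$ at all later nodes. Then $Q_k(x,\cdot)\to Q^*(x,\cdot)$.

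Let $a$ be an optimal action at $x$. Since $\limsup_k(-A_k(x,a))\le0$ and $Y_k(a)>0$, equation (10) gives $Y_k(a)=o(T_k)$. For a suboptimal action $b$, it gives
$$
Y_k(b)-Y_k(a)=\big(Q^*(x,a)-Q^*(x,b)+o(1)\big)T_k .
$$
Hence $\pi_k(b|x)\le Y_k(a)/Y_k(b)\to0$, and so $V_k(x)\to V^*(x)$.

Averaging over the initial nodes gives $\langle\bar c,\bar p\rangle=\max_{q\in\mathcal L}\langle\bar c,q\rangle$, which is (3). ∎

### B.2 Proof of Theorem 5: Saddle avoidance without bounded iterates

Let $\mathcal R_\gamma=\{\theta\in\mathcal R:\|\nabla J(\theta)\|\le\gamma\}$. Let $q_k^\gamma(\theta)$ be the probability that the chain started from $\theta$ at time $k$ lies in $\mathcal R_\gamma$ at all times $j\ge k$. It suffices to find $\gamma>0$ and $k_1$ such that
$$
\sup_{k\ge k_1}\ \sup_\theta\ q_k^\gamma(\theta)<1. \tag{11}
$$
Indeed, consider the event that the chain stays in $\mathcal R_\gamma$ from a fixed time on. By Lévy's zero-one law, its conditional probabilities converge to its indicator. By (11), they are eventually bounded away from $1$. So the event is null, and a countable union gives the theorem.

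Suppose that (11) fails for all $\gamma$ and $k_1$. Then there is a sequence of triples $(\gamma,k,\theta)$ with $\gamma\to0$, $k\to\infty$ and $q_k^\gamma(\theta)\to1$. All limits below are along this sequence, and all estimates hold far enough along it. Enlarging $\gamma$ if needed, we may assume that $\|b_j\|,\|Db_j\|\le\gamma$ everywhere for all $j\ge k$.

Run two independent copies $\theta_j,\theta_j'$ from $\theta$ at time $k$. Let $\nu$ be the first time at which either is outside $\mathcal R_\gamma$. Then
$$
\mathbb P(\nu=\infty)=q_k^\gamma(\theta)^2\to1. \tag{12}
$$
Put $D_j=\theta_j-\theta_j'$, $\Gamma_j=\nabla J(\theta_j)-\nabla J(\theta_j')$ and $\Psi_j=\Psi(\theta_j,\theta_j')$.

**Step 1: a large value of $\Psi$ forces an exit.** We find a constant $C_1$ such that, for every $l\ge k$,
$$
\mathbb P(\nu<\infty\mid\text{both runs up to time }l)\ge\tfrac12\quad\text{on }\{\Psi_l\ge C_1\alpha_k\}. \tag{13}
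$$

The two partial gradients of $\Psi$ at $(\theta_j,\theta_j')$ are
$$
\nabla^2J(\theta_j)D_j+\Gamma_j-2\kappa D_j\qquad\text{and}\qquad-\big(\nabla^2J(\theta_j')D_j+\Gamma_j-2\kappa D_j\big).
$$
Both are $O(\|D_j\|)$, and they equal $\pm2(\Gamma_j-\kappa D_j)+O(\|D_j\|^2)$.

Let $j<\nu$. The conditional means of $G_j$ and $G_j'$ have norm at most $2\gamma$, and their difference is $\Gamma_j+O(\gamma\|D_j\|)$. The conditional mean of the first-order change in $\Psi$, divided by $\alpha_j$, is therefore
$$
2\langle\Gamma_j-\kappa D_j,\Gamma_j\rangle+O(\gamma\|D_j\|^2)=2\kappa\Psi_j+2\|\Gamma_j-\kappa D_j\|^2+O(\gamma\|D_j\|^2).
$$

We next show that $\|\Gamma_j-\kappa D_j\|\ge\kappa\|D_j\|/4$. Let $L$ be a Lipschitz constant of $\nabla^2J$.

- If $L\|D_j\|\le\kappa/2$, then $\|\Gamma_j-\nabla^2J(\theta_j)D_j\|\le\kappa\|D_j\|/4$. By (i), $\|(\nabla^2J(\theta_j)-\kappa I)D_j\|\ge\kappa\|D_j\|/2$.
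- If $L\|D_j\|>\kappa/2$, then $\|\Gamma_j\|\le2\gamma\le\kappa\|D_j\|/2$ for small $\gamma$.

For $j<\nu$ we also have
$$
\Psi_j\le2\gamma\|D_j\|-\kappa\|D_j\|^2\le\gamma^2/\kappa. \tag{14}
$$
In particular, $\Psi_j>0$ implies $\|D_j\|\le1$. The Hessian of $\Psi$ is $O(1+\|\theta-\theta'\|)$. Set $c_2=\kappa^2/16$. Taylor's formula now gives a constant $C_2$ such that, whenever $j<\nu$ and $\Psi_j>0$,
$$
\Psi_{j+1}-\Psi_j\ge\alpha_j(2\kappa\Psi_j-C_2\alpha_j)+\alpha_j(c_2\|D_j\|^2+\chi_j). \tag{15}
$$
Here $\chi_j$ is the inner product of $\nabla\Psi$ with the centered noise of the two runs. For every $j$, it satisfies $\mathbb E_j\chi_j=0$ and $|\chi_j|\le C_2\|D_j\|$.

Put $X_j=\sum_{i=l}^{j-1}\alpha_i(c_2\|D_i\|^2+\chi_i)$ and $\mu=2c_2/(C_2^2\alpha_k)$. Since $\alpha_j\le\alpha_k$, Hoeffding's lemma gives
$$
\mathbb E_je^{-\mu\alpha_j\chi_j}\le e^{\mu^2\alpha_j^2C_2^2\|D_j\|^2/2}\le e^{\mu\alpha_jc_2\|D_j\|^2}.
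$$
So $e^{-\mu X_j}$ is a nonnegative supermartingale. With conditional probability at least $1/2$, we thus have $X_j\ge-(\log2)/\mu$ for all $j\ge l$.

Take $C_1=C_2/\kappa+C_2^2\log2/(2c_2)$. On the event just described, if $\Psi_l\ge C_1\alpha_k$, induction using (15) gives
$$
\Psi_j\ge\frac{C_2\alpha_k}{\kappa}+C_2\alpha_k\sum_{i=l}^{j-1}\alpha_i\qquad(l\le j<\nu).
$$
Since $\sum_i\alpha_i=\infty$, the bound (14) forces $\nu<\infty$. This proves (13).

**Step 2: linearization over a finite window.** Fix $T\ge2$, to be chosen later. Let $l$ be the first index with $\sum_{j=k}^{l-1}\alpha_j\ge T$. This sum is at most $T+1$.

Let $\zeta_j$ be the difference of the centered noises of the two runs. It is a bounded martingale difference, and
$$
D_{j+1}=(I+\alpha_jW_j)D_j+\alpha_j\zeta_j,\qquad W_j=\int_0^1(\nabla^2J+Db_j)(\theta_j'+uD_j)\,du .
$$
Hence $\mathbb E\|D_{j+1}\|^2\le(1+C\alpha_j)\mathbb E\|D_j\|^2+C\alpha_j^2$. Since $D_k=0$, we get $\mathbb E\|D_j\|^2\le C_T\alpha_k$ for $k\le j\le l$, where $C_T$ depends on $T$.

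On $\{\nu=\infty\}$, the total drift of each run over the window is at most $2\gamma(T+1)$. By Doob's inequality, the partial sums of its noise are uniformly $O_{\mathbb P}(\sqrt{\alpha_k})$. By (12), both runs therefore stay within $o_{\mathbb P}(1)$ of $\theta$ throughout the window.

Write $W=\nabla^2J(\theta)$. It follows that $\max_{k\le j\le l}\|W_j-W\|=o_{\mathbb P}(1)$. Define
$$
\Phi_j=\prod_{i=j+1}^{l-1}(I+\alpha_iW),\qquad \tilde D=\sum_{j=k}^{l-1}\alpha_j\Phi_j\zeta_j .
$$
Variation of constants gives
$$
D_l-\tilde D=\sum_{j=k}^{l-1}\alpha_j\Phi_j(W_j-W)D_j=o_{\mathbb P}(\sqrt{\alpha_k}).
$$
Thus $\Psi_l=\langle\tilde D,(W-\kappa I)\tilde D\rangle+o_{\mathbb P}(\alpha_k)$.

Let $v$ be a unit eigenvector of $W$ with eigenvalue $\beta\ge2\kappa$. Let $P_-$ be the projection onto the eigenspaces with eigenvalues at most $\kappa/2$. By (i),
$$
\Psi_l\ge\kappa\langle v,\tilde D\rangle^2-C\|P_-\tilde D\|^2+o_{\mathbb P}(\alpha_k). \tag{16}
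$$

**Step 3: the unstable direction dominates.** The constants in (16) and in this step do not depend on $T$. Since $\|P_-\Phi_j\|\le e^{\kappa(T+1)/2}$,
$$
\mathbb E\|P_-\tilde D\|^2\le C(T+1)e^{\kappa T}\alpha_k. \tag{17}
$$

We have $\langle v,\tilde D\rangle=\sum_ja_j\langle v,\zeta_j\rangle$, with deterministic coefficients $a_j=\alpha_j\prod_{i=j+1}^{l-1}(1+\alpha_i\beta)$. Put $\omega^2=\sum_ja_j^2$.

Consider the shortest initial block of indices whose steps sum to at least $1$. Assumption 2 gives $\alpha_{j+1}\ge\alpha_je^{-C_\alpha\alpha_j}$, so $\alpha_j\ge e^{-2C_\alpha}\alpha_k$ on this block. Also $1+\alpha_i\beta\ge e^{3\kappa\alpha_i/2}$ for small steps. Keeping only this block in the sum, we obtain
$$
\omega^2\ge e^{-2C_\alpha}e^{3\kappa(T-2)}\alpha_k. \tag{18}
$$

With probability tending to one, $\theta_j\in\mathcal R$ and $\langle v,\nabla^2J(\theta_j)v\rangle\ge\kappa$ throughout the window. By (ii) and independence of the runs, $\mathbb E\langle v,\zeta_j\rangle^2\ge\varsigma/2$ for $k\le j<l$. Therefore $\mathbb E\langle v,\tilde D\rangle^2\ge\varsigma\omega^2/2$.

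Azuma's inequality gives $\mathbb E\langle v,\tilde D\rangle^4\le C\omega^4$. By the Paley–Zygmund inequality, there is $\epsilon_0>0$, independent of $T$, such that
$$
\mathbb P\big(\langle v,\tilde D\rangle^2\ge\varsigma\omega^2/4\big)\ge2\epsilon_0 .
$$

Combine this with (18), and apply Markov's inequality to (17). With probability at least $\epsilon_0$,
$$
\kappa\langle v,\tilde D\rangle^2-C\|P_-\tilde D\|^2\ge\big(c_3e^{3\kappa T}-C_3(T+1)e^{\kappa T}\big)\alpha_k,
$$
where $c_3,C_3>0$ do not depend on $T$. Choose $T$ so that the bracket is at least $2C_1$.

Then (16) gives $\mathbb P(\Psi_l\ge C_1\alpha_k)\ge\epsilon_0-o(1)$. By (13), $\mathbb P(\nu<\infty)\ge\epsilon_0/2-o(1)$. This contradicts (12). ∎

### B.3 Proof of Theorem 3: Convergence to local maxima

We prove the conclusions for every regular $F$, under (B) and Assumption 2. Lemmas 10 and 12 then give the theorem.

**Step 1: the return law converges.** We use the following form of the ODE method (Benaïm, 1999, Propositions 4.1, 4.2 and 6.4, Remark 4.5 and Theorem 5.7).

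> Let $f$ be a Lipschitz vector field whose flow preserves a compact set. Suppose that $z_{k+1}=z_k+\alpha_k(f(z_k)+\xi_k+o(1))$ stays in this set, where the $\xi_k$ are bounded martingale differences, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Suppose that some continuous function on the set increases strictly along nonconstant orbits and takes finitely many values on the zeros of $f$. Then almost surely every limit point of $(z_k)$ is a zero of $f$.

The derivative of $v\mapsto\pi^v$ at $0$ is
$$
(\Lambda(\pi)v)(x,a)=\pi(a|x)\Big(v(x,a)-\sum_b\pi(b|x)v(x,b)\Big).
$$
We have $\pi_{k+1}=\pi_k+\alpha_k\Lambda(\pi_k)G_k+O(\alpha_k^2)$. This is a recursion of the stated form with $f(\pi)=\Lambda(\pi)g(\pi)$.

The field $f$ has replicator form, so its flow preserves $\Pi$. By the chain rule, $F(p(\pi))$ increases along the flow at rate $\|g(\pi)\|^2$. In particular, $f$ and $g$ have the same zeros. By Lemma 11, $p$ maps these zeros into the finite set $\mathcal Z$.

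Hence almost surely all limit points of $(p_k)$ lie in $\mathcal Z$. Since $p_{k+1}-p_k\to0$, the sequence converges. By Appendix B.1, its limit satisfies (3).

**Step 2: the geometry at a point satisfying (3).** Fix such a point $\bar p\in\mathcal L$, and put $\bar c=\nabla F(\bar p)$. Let $\bar\pi$ be uniform on the $\bar c$-optimal actions at every node, and let $\bar E=E(\bar\pi)$.

By (7), a policy $\pi$ maximizes $\langle\bar c,p(\pi)\rangle$ exactly when its support contains only optimal actions. By forward induction, this is equivalent to $\operatorname{supp}\pi\subseteq\operatorname{supp}\bar\pi$. So $\bar E$ is the affine hull of the face of $\mathcal L$ that maximizes $\langle\bar c,\cdot\rangle$, and $(\bar E,\bar p)$ is a critical pair. Denote the direction space of $\bar E$ by $\mathcal V$.

Consider the compact fiber $\bar\Pi=\{\pi:p(\pi)=\bar p\}$. For $\pi\in\bar\Pi$ we have $\bar p\in E(\pi)\subseteq\bar E$, so $E(\pi)=\bar E$ by (R2). By Lemma 11, $M(\pi)$ has range $\mathcal V$ and $g(\pi)=0$.

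The function $v\mapsto\langle\bar c,p(\pi^v)\rangle$ is constant. The chain rule therefore gives
$$
W(\pi)=M(\pi)^\top\nabla^2F(\bar p)M(\pi)\qquad(\pi\in\bar\Pi). \tag{19}
$$
By (R1), this matrix has rank $\dim\mathcal V$ throughout $\bar\Pi$. There are two cases.

*Case 1: $\nabla^2F(\bar p)$ is negative definite on $\mathcal V$, or $\mathcal V=\{0\}$.* Then $\bar p$ is a strict local maximum. Otherwise, take $q_j\in\mathcal L\setminus\{\bar p\}$ tending to $\bar p$ with $F(q_j)\ge F(\bar p)$ and $(q_j-\bar p)/\|q_j-\bar p\|\to v$. These conditions and (3) give $\langle\bar c,v\rangle=0$.

Since $\mathcal L$ is a polytope, $v$ is a feasible direction at $\bar p$. It is thus a direction in the maximizing face, so $v\in\mathcal V$. Using (3) again, for large $j$,
$$
F(q_j)-F(\bar p)\le\|q_j-\bar p\|^2\big(\tfrac12\langle v,\nabla^2F(\bar p)v\rangle+o(1)\big)<0,
$$
a contradiction.

*Case 2: $\nabla^2F(\bar p)$ has a positive direction in $\mathcal V$.* By (19), $W(\pi)$ has a positive eigenvalue for every $\pi\in\bar\Pi$. A small tilt along a corresponding eigenvector increases $F$, so $\bar p$ is not a local maximum.

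Every local maximum satisfies (3). Hence every local maximum belongs to the finite set $\mathcal Z$, falls under Case 1, and is strict.

**Step 3: points of Case 2 are not limits.** Fix such a point $\bar p$. We check the hypotheses of Theorem 5.

The continuous matrix $W$ has constant rank on the compact set $\bar\Pi$. Its nonzero eigenvalues there have modulus at least $3\kappa$, for some $\kappa>0$. So (i) holds whenever $\pi_\theta$ is close enough to $\bar\Pi$.

For (ii), define the continuous function
$$
\Sigma(\pi,c,v)=\operatorname{Var}^\pi\big(\langle c,\psi(\tau)\rangle\langle v,S_\pi(\tau)\rangle\big).
$$
Averaging over the first batch can only reduce the variance, so
$$
\operatorname{Var}(\langle v,G_k\rangle\mid\theta_k=\theta)\ge\Sigma(\pi_\theta,c_k(\theta),v)/m .
$$

Suppose that $\pi\in\bar\Pi$ and $\Sigma(\pi,\bar c,v)=0$. The random variable in the definition of $\Sigma$ has mean $\langle v,g(\pi)\rangle=0$, so it vanishes almost surely. By (R3), $\psi(\tau)\langle v,S_\pi(\tau)\rangle=0$ almost surely. Thus $M(\pi)v=0$ by (6), and $\langle v,W(\pi)v\rangle=0$ by (19).

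It follows that $\Sigma(\pi,\bar c,v)>0$ on the compact set
$$
\{(\pi,v):\pi\in\bar\Pi,\ \|v\|=1,\ \langle v,W(\pi)v\rangle\ge\kappa\}.
$$
By compactness, a positive lower bound persists for $\pi$ near $\bar\Pi$ and $c$ near $\bar c$. With (B), this gives (ii) on $\mathcal R=\{\theta:\operatorname{dist}(\pi_\theta,\bar\Pi)<\epsilon\}$ for small $\epsilon$.

If $p_k\to\bar p$, then $\operatorname{dist}(\pi_k,\bar\Pi)\to0$. So $\theta_k\in\mathcal R$ eventually and $\nabla J(\theta_k)\to0$. By Theorem 5, this event is null. Since $\mathcal Z$ is finite, (a) follows.

**Step 4: each local maximum traps late iterates.** Let $\bar p$ be a local maximum, and put $h(p)=F(\bar p)-F(p)$. Choose a closed ball $\mathcal B$ of radius $\delta$ around $\bar p$ such that $\mathcal B\cap\mathcal Z=\{\bar p\}$ and $h>0$ on $(\mathcal B\cap\mathcal L)\setminus\{\bar p\}$. Choose $\epsilon>0$ such that $h(p)>3\epsilon$ whenever $p\in\mathcal L$ and $\delta/2\le\|p-\bar p\|\le\delta$.

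On the compact set $\{\pi:p(\pi)\in\mathcal B,\ h(p(\pi))\ge\epsilon\}$, the norm of $g$ is bounded away from zero. For large $j$, we thus have $\langle\nabla J,\nabla J+b_j\rangle\ge0$ there. Whenever $\pi_j$ is in this set,
$$
h(p_{j+1})-h(p_j)\le-\alpha_j\langle\nabla J(\theta_j),G_j-\mathbb E_jG_j\rangle+C\alpha_j^2. \tag{20}
$$

The set $\mathcal O=\{\theta:\|p(\pi_\theta)-\bar p\|<\delta/2,\ h(p(\pi_\theta))<\epsilon\}$ is open. It is nonempty because softmax policies are dense in $\Pi$.

Take $k$ so large that each later step changes $p$ by less than $\delta/2$ and $h$ by less than $\epsilon$. By Doob's inequality, we may also ensure the following with conditional probability at least $1/2$, whatever $\theta_k$ is: every sum of the right sides of (20) over an interval of indices $j\ge k$ is less than $\epsilon$.

Suppose that this happens and that $\theta_k\in\mathcal O$. Each excursion of $h(p_j)$ into $[\epsilon,\infty)$ starts below $2\epsilon$. By (20), it stays below $3\epsilon$ while $p_j$ remains in $\mathcal B$. So $p_j$ never enters the annulus $\delta/2\le\|p-\bar p\|\le\delta$, and it cannot jump over it. By Step 1, $p_j\to\bar p$.

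**Step 5: the trap is reached.** Fix one feasible trajectory. For every $\theta_0$, with positive probability all samples in the first $k$ iterations equal this trajectory. On that event, $\theta_k=\theta_0+\Xi(\theta_0)$ for a bounded continuous map $\Xi$.

For every $y$, Brouwer's theorem gives a fixed point of $\theta\mapsto y-\Xi(\theta)$. So $\mathrm{id}+\Xi$ is onto, and the preimage of $\mathcal O$ is open and nonempty. If the law of $\theta_0$ has full support, then $\mathbb P(\theta_k\in\mathcal O)>0$. With Step 4, this proves (b). ∎

### B.4 Proof of Theorem 6: Dichotomy

Under (a), $F$ is concave. Its local maxima are global, so Theorem 3 gives (b). With $c=\nabla F(p(\pi_\theta))$, concavity and (6)–(7) give
$$
J^*-J(\theta)\le\langle c,p(\pi^*)-p(\pi_\theta)\rangle=\sum_{x,a}\frac{\lambda^{\pi^*}(x,a)}{\lambda^{\pi_\theta}(x,a)}\,\nabla J(\theta)(x,a).
$$
This proves (c).

Suppose that (a) fails. For some sign $\sigma$, the function $f=\sigma w_\sigma$ satisfies $f''>0$ on an open interval $I\subset(0,1)$. Choose a vector $p^0$ with coordinates $p^0_1>\dots>p^0_{2N}$ in $I$. Let $v_j$ be the vector with entries $1$ at position $2j-1$, $-1$ at position $2j$, and $0$ elsewhere.

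The initial state $j$ is uniform on $\{1,\dots,N\}$. Action $\pm1$ leads to a terminal state labeled $o\in\{0,\dots,2N\}$, drawn so that
$$
(\mathbb P(o\ge i))_{i=1}^{2N}=p^0\pm N\epsilon v_j .
$$
For small $\epsilon>0$, these vectors are strictly decreasing with entries in $I$. The only reward is $\sigma o$, received at the terminal state. The reference point is $0$.

Put $q_j=\pi(+1|j)-\pi(-1|j)$. Then $p(\pi)=p^0+\epsilon\sum_jq_jv_j$, so $\mathcal L$ is a cube. On it, $F=\sum_jf_j(q_j)$, where
$$
f_j(q)=\Delta_{2j-1}f(p^0_{2j-1}+\epsilon q)+\Delta_{2j}f(p^0_{2j}-\epsilon q).
$$
Each $f_j$ is strictly convex. For $\Delta_i=1/|f'(p_i^0)|$ we have $f_j'(0)=0$. Hence $f_j'(-1)<0<f_j'(1)$ for all $j$ and all nearby $\Delta$. Remove from this neighborhood the $N$ hyperplanes $f_j(1)=f_j(-1)$.

On the remaining open set, all $2^N$ vertices are strict local maxima, and exactly one is global. So (b) fails by Theorem 3(b). The minimizer of $F$ is interior to the cube. It is attained by a softmax policy with zero gradient, so (c) fails too. ∎

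### B.5 Proof of Theorem 7: Fixed batches

For a weight $w$, let $\bar w(p)=\mathbb E\,w(\mathrm{Bin}(n+1,p)/(n+1))$ be its Bernstein polynomial. Then $F_n$ is the function (1) with weights $\bar w_\pm$. Differentiation gives
$$
\bar w'(p)=(n+1)\sum_{j=0}^n\binom njp^j(1-p)^{n-j}\Big[w\Big(\frac{j+1}{n+1}\Big)-w\Big(\frac j{n+1}\Big)\Big].
$$
This is positive on $[0,1]$, so $\bar w_\pm$ satisfy Assumption 1. By Lemma 12, $F_n$ is regular for almost every utility.

Since $n\hat p_{k,i}$ is binomial, the same formula shows that (5) has mean exactly $\nabla F_n(p_k)$. Thus (B) holds with $e_k=0$, and Appendix B.3 applies.

For the error bound, put $\delta=(n+1)^{-1/2}$ and $X=\mathrm{Bin}(n+1,p)/(n+1)$. We have $|w(X)-w(p)|\le\varpi(\delta)(1+|X-p|/\delta)$ and $\mathbb E|X-p|\le\delta/2$. Hence $|\bar w(p)-w(p)|\le\frac32\varpi(\delta)$. Summing in (1) finishes the proof. ∎

### B.6 Proof of Proposition 8: A spurious attractor

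Let $f(u)=\cosh^\eta u$. Dividing $f(u),f'(u),f''(u),f(u+1)$ by $f(u)$ and writing $z=\tanh u$ gives
$$
1,\qquad \eta z,\qquad \eta+\eta(\eta-1)z^2,\qquad(\cosh1+z\sinh1)^\eta .
$$
These functions are linearly independent. So there are real numbers $u_i$ and $\beta_i$ such that $\varphi(y)=\sum_{i=1}^4\beta_if(y+u_i)$ satisfies
$$
\varphi(0)<0,\qquad\varphi'(0)=0,\qquad\varphi''(0)<0,\qquad\varphi(1)>0 .
$$
Discard the terms with $\beta_i=0$. For a small $y_0>0$,
$$
\varphi<0\text{ on }[-y_0,y_0],\qquad\varphi'(-y_0)>0>\varphi'(y_0),\qquad\varphi(1)>0. \tag{21}
$$

The MDP has one initial state. Action $0$ gives the reference return surely. Actions $1$ and $2$ give lotteries with tail vectors $(\epsilon_ie^{u_i}/2)_i$ and $(\epsilon_ie^{-u_i}/2)_i$, where coordinate $i$ has sign $\sigma_i=\operatorname{sign}\beta_i$. These lotteries are valid when the $\epsilon_i>0$ are small and decrease fast enough. Set $\Delta_i=|\beta_i|\epsilon_i^{-\eta}$. The inequalities (21) survive small changes of $\Delta$.

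Let $\vartheta_0,\vartheta_1,\vartheta_2$ be the logits at the initial state. Put $y=(\vartheta_1-\vartheta_2)/2$ and $h=(\vartheta_1+\vartheta_2)/2-\vartheta_0$. Then
$$
p_i=\frac{\epsilon_ie^h\cosh(y+u_i)}{1+2e^h\cosh y},\qquad \dot y=\tfrac12\partial_yJ,\qquad\dot h=\tfrac32\partial_hJ .
$$
As $p\to0$, we have $w(p)\sim p^\eta$ and $pw'(p)\sim\eta p^\eta$. Hence, as $h\to-\infty$, locally uniformly in $y$,
$$
e^{-\eta h}(J,\partial_yJ,\partial_hJ)\to(\varphi,\varphi',\eta\varphi).
$$

By (21), the half-strip $\{|y|\le y_0,\ h\le h_0\}$ is forward invariant for sufficiently negative $h_0$. In it, $\dot h\le-ce^{\eta h}$ for some $c>0$, so $h\to-\infty$. The return law therefore converges to that of action $0$, which has value $0$.

Along the line $y=1$, however, $J>0$ for all sufficiently negative $h$. So the limit is not a local maximum. ∎

### B.7 Proof of Theorem 9: Nonconcave general utilities

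By Lemma 10 and Appendix B.3, it suffices to show that $F$ is regular for almost every $c$. Put $\Gamma(p,h)=h-\nabla F_0(p)$, so that $\nabla F(p)=h$ if and only if $c=\Gamma(p,h)$. With this map, the proof of Lemma 12 gives (R1) and (R2) for almost every $c$.

If (R3) fails for $E$ and $\tau$, then $c\in\Gamma\big(E\times(\vec E^\perp\cap\psi(\tau)^\perp)\big)$. Every occupancy measure has total mass $H$, so the all-ones vector lies in $\vec E^\perp$. Its inner product with $\psi(\tau)$ is $H\ne0$. The space $E\times(\vec E^\perp\cap\psi(\tau)^\perp)$ therefore has dimension $d-1$, and its image is null. There are finitely many pairs $(E,\tau)$. ∎
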